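# Sharp Thresholds for Exact Identification and PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a sample that gives a learner a small chance of success is already large enough, to first order, for success with high probability. For exact identification in an arbitrary finite family with bounded likelihood ratios, we show that this happens if and only if the sample complexity times the minimum squared Hellinger distance diverges. We also bound the width of the transition for every finite family, and give examples that attain the bound. For distribution-free PAC learning of any class, we raise the success probability from $\delta$ to $1-\delta$ at the cost of a factor $1+\gamma$ in sample size and accuracy, plus a term independent of the class. Consequently, realizable binary classification has a sharp threshold exactly when the VC dimension diverges.

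## 1 Introduction

Many inference problems change abruptly as data accumulate. Slightly below a critical sample size every estimator fails with probability close to one, and slightly above it some estimator succeeds with probability close to one. This is usually proved one model at a time, by computing an achievability bound and an impossibility bound and checking that their constants agree. When the constants cannot be computed, even the existence of a threshold is usually unknown.

For monotone properties of random graphs, the existence of a sharp threshold can be decided without locating it (Friedgut, 1999). We ask the corresponding questions for learning. *Which identification problems have a sharp threshold? Does the leading constant in the sample complexity of PAC learning depend on the required confidence?* To our knowledge, both have been open for general families and classes.

Our contribution has two parts. First, let $n(\delta)$ be the number of samples needed to identify a member of a finite family with error probability $\delta$. Let $\Delta$ be the smallest squared Hellinger distance in the family. We prove that

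$$\sqrt{n(\delta)}-\sqrt{n(1-\delta)}\le C\sqrt{B\log(1/\delta)/\Delta}.$$

Here $B$ measures the information in a single observation, and is bounded when the likelihood ratios are. The number of hypotheses does not appear. For bounded $B$, the closest pair of hypotheses is therefore the only obstruction to a sharp threshold.

Second, for every realizable distribution-free learning problem with bounded loss, we prove that

$$n((1+\gamma)\varepsilon,\delta)\le(1+\gamma)\,n(\varepsilon,1-\delta)+C(\gamma,\delta)/\varepsilon .$$

There is also an agnostic version. The reduction calls the original learner a bounded number of times. Neither result computes the location of the threshold.

**Organization:** Section 2 reviews earlier work, and Section 3 defines the models and states the tools we cite. Section 4 treats exact identification. Section 5 gives the reduction for PAC learning. Deferred proofs are in the supplementary materials.

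## 2 Related Work

Exact recovery thresholds have been computed for particular models, such as the stochastic block model (Abbe et al., 2016) and top-$k$ ranking (Chen et al., 2022). Haussler et al. (1996) gave learning-curve bounds that display phase transitions. Niles-Weed and Zadik (2021) and Mossel et al. (2023) gave criteria for all-or-nothing behavior of the mean squared error in noiseless channels and planted subgraph models. For general hypothesis testing, Pensia et al. (2024) determined the sample complexity for two hypotheses up to constants. The bounds of Cheng et al. (2024) for $M$ hypotheses differ by a factor $\log M$. Such bounds cannot resolve a window of relative width $o(1)$.

The closest general results are in coding theory. Building on Margulis (1974), Tillich and Zémor (2000, 2004) proved that linear codes of growing minimum distance have sharp decoding thresholds on the binary symmetric, erasure and Gaussian channels. Pernice et al. (2025) treat the $q$-ary symmetric channel. These proofs use the geometry of the particular channel. Our criterion also has the form of Peres's product condition for cutoff in Markov chains, which Salez (2025) established for non-negatively curved diffusions.

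Turning a small success probability into a list of candidates is the idea behind the blowing-up method of Ahlswede et al. (1976). Liu et al. (2020) sharpened that method using reverse hypercontractivity and a fixed dominating measure. In our problem, with bounded $B$, a fixed measure gives a sharp threshold only when $n\Delta^2\to\infty$. This excludes the common regime $\Delta\asymp(\log n)/n$. We reach $n\Delta\to\infty$ by learning the dominating measure in stages, using the progressive mixture estimator (see Yang and Barron, 1999).

In PAC learning, the classical way to raise confidence is to run the learner on disjoint samples (Haussler et al., 1991), which multiplies the sample size by the number of runs. The optimal bounds of Hanneke (2016) and Larsen (2023) use overlapping subsamples, but hold only up to constant factors. Our reduction rests on a statement about Boolean functions, Lemma 9. It is a variant of the robust sharp threshold theorems of Lifshitz (2020), and we prove it by his method, with a regularity argument as in Jones (2016).

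## 3 Problem Formulations

Logarithms are natural, algorithms may be randomized, and all maps are assumed measurable. We write $D(P\|Q)$ for the Kullback–Leibler divergence.

### 3.1 Model Specification

**Exact identification.** Let $\{P_\theta\}$ be a known finite family of at least two distinct distributions, with densities $p_\theta$. Let $n(\delta)$ be the least number of i.i.d. samples from which some estimator returns $\theta$ with probability at least $1-\delta$, for every $\theta$. Put $n_*=n(1/4)$ and

$$\Delta=\min_{\theta\ne\theta'}\Big(1-\int\sqrt{p_\theta p_{\theta'}}\Big),\qquad k=\int\max_\theta p_\theta,$$

$$B=2+\min\Big\{\max_{\theta,\theta'}\log\|p_\theta/p_{\theta'}\|_\infty,\ \log(2k/\Delta)\Big\}.$$

The number $B$ is always finite. If a sample consists of a label and a covariate whose law does not depend on $\theta$, then $k$ is at most the number of labels.

**PAC learning.** A problem consists of a loss $L(a,z)\in[0,1]$, defined for predictors $a$ and examples $z$, and a class $\mathcal H$ of predictors. The risk of $a$ is $L_P(a)=\mathbb E_PL(a,Z)$. A distribution is *realizable* if some $h\in\mathcal H$ has risk zero.

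Let $n(\varepsilon,\delta)$ be the least sample size at which some learner has risk at most $\varepsilon$ with probability at least $1-\delta$, for every realizable $P$. Define $n_{\rm ag}(\varepsilon,\delta)$ in the same way, with $P$ arbitrary and target risk $\inf_{h\in\mathcal H}L_P(h)+\varepsilon$.

### 3.2 Preliminaries

**Definition 1.** A sequence of identification problems with $n_*\to\infty$ has a *sharp threshold* if $n(1-\delta)/n(\delta)\to1$ for every $\delta\in(0,1/4]$.

**Definition 2.** A sequence of PAC problems and accuracies $\varepsilon$ has a *sharp threshold* if, for all $\gamma,\delta\in(0,1/4]$, eventually

$$n((1+\gamma)\varepsilon,\delta)\le(1+\gamma)\,n(\varepsilon,1-\delta).$$

For a function $f$ of $m$ samples, let $\mathsf R^Q_\kappa f(x)$ be its expected value after each coordinate of $x$ is independently replaced, with probability $\kappa$, by a fresh draw from $Q$.

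**Lemma 1 (Reverse hypercontractivity).** *Let $X\sim P^{\otimes m}$, $0\le f\le1$ and $\mathbb Ef(X)\ge\delta$. For $\kappa\in(0,1]$ and $\delta'\in(0,1)$,*

$$\mathbb P\big(\mathsf R^P_\kappa f(X)<(\delta\delta')^{2/\kappa}\big)\le\delta'.$$

*Proof.* Mossel, Oleszkiewicz and Sen (2013) prove that $\|\mathsf R^P_\kappa f\|_v\ge\|f\|_u$ whenever $v<u<1$ and $1-\kappa\le(1-u)/(1-v)$. Taking $u=-v=\kappa/2$ gives $\mathbb E(\mathsf R^P_\kappa f)^{-\kappa/2}\le1/\mathbb Ef^{\kappa/2}\le1/\delta$. The bound $1/\delta$ passes from finite to general spaces by martingale convergence and Fatou's lemma. Markov's inequality finishes the proof. ∎

**Lemma 2 (Invariance principle; Mossel, O'Donnell and Oleszkiewicz, 2010).** *Let $(x_i)$ and $(y_i)$ be i.i.d. sequences with fixed finitely supported laws of mean zero and variance one. Fix a degree $d$, a $C^3$ function $\psi$ with bounded third derivative, and $\zeta>0$. Then there is $\tau>0$ with the following property. If $F=\sum_I\hat F(I)\prod_{i\in I}x_i$ has degree at most $d$, $\sum_I\hat F(I)^2\le1$, and $\sum_{I\ni i}\hat F(I)^2\le\tau$ for all $i$, then*

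$$|\mathbb E\psi(F(x))-\mathbb E\psi(F(y))|\le\zeta.$$

## 4 Fundamental Limits of Exact Identification

### 4.1 Information Theoretic Lower Bound

Two things can widen the transition: a close pair of hypotheses, and rare observations that carry much information.

**Theorem 3 (Impossibility).**

1. *If a sequence with $n_*\to\infty$ has a sharp threshold, then $n_*\Delta\to\infty$.*
2. *There are absolute constants $t_0$ and $\delta_0\in(0,1/8]$ such that the following holds. For every integer $b\ge2$ and perfect square $t\ge t_0$, some family has $\Delta\ge1/2$, $B\le3b$ and $n_*\ge bt/8$, while*

$$n(1-\delta_0)\le bt,\qquad n(\delta_0)>bt+b\sqrt t.$$

*Proof.* For part 1, the two-point bound for the closest pair shows that every estimator using $n$ samples has worst-case error at least $\frac14(1-\Delta)^{2n}$. Suppose $n_*\Delta\le A$ along a subsequence. Then eventually $\Delta\le1/2$, so the error with $2n_*$ samples is at least $e^{-8A}/4$. For any smaller $\delta$, we get $n(\delta)>2n_*\ge2n(1-\delta)$.

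For part 2, let $\theta\in\mathbb F_2^d$ with $d=(2b-1)t$. With probability $1/b$, a sample consists of $b$ independent uniform linear forms and their values at $\theta$. Otherwise it consists of one such form and its value. Then $\Delta\ge1/2$ and $k\le2^b$, so $B\le b+4\le3b$.

After $n$ samples we have seen $R=n+(b-1)V$ forms, where $V\sim{\rm Bin}(n,1/b)$. If $R\ge d$, the forms determine $\theta$ with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. If $R<d$, every estimator errs with probability at least $1/2$ under the uniform prior. We consider three sample sizes.

- For $n\le d/8$ we have $\mathbb ER\le d/4$, so the error is at least $3/8$. Hence $n_*\ge d/8\ge bt/8$.
- For $n=bt$, the median of $V$ is $t$. Thus $R\ge d$ with probability at least $1/2$, and $n(7/8)\le bt$.
- For $n=bt+b\sqrt t$, the event $V\le t-3\sqrt t$ implies $R<d$. Since ${\rm Var}\,V\ge t/2$, this is a deviation of fewer than six standard deviations. By the Berry–Esseen theorem, its probability is at least $\Phi(-6)/2$ for $t\ge t_0$, uniformly in $b$.

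Here $\Phi$ is the standard normal distribution function. Taking $\delta_0=\Phi(-6)/5$ proves the claim. ∎

### 4.2 Information Theoretic Upper Bound

**Theorem 4 (Achievability).** *There is a universal constant $C$ such that the following holds for every finite family and every $\delta\in(0,1/4]$. With $m=n(1-\delta)$ and $\ell=\log(1/\delta)$,*

$$n(\delta)\le m+C\left(\sqrt{\frac{mB\ell}{\Delta}}+\frac{B\ell}{\Delta}\right).$$

**Corollary 4.1.** *If $n_*\Delta/B\to\infty$, the threshold is sharp. If $B$ is bounded and $n_*\to\infty$, the threshold is sharp if and only if $n_*\Delta\to\infty$.*

*Proof.* Theorem 4 gives $\sqrt{n(\delta)}-\sqrt{n(1-\delta)}=O(\sqrt{B\ell/\Delta})=o(\sqrt{n_*})$, and $n(1-\delta)\le n_*\le n(\delta)$. Necessity is Theorem 3. ∎

The proof of Theorem 4 reruns a weak estimator on perturbed copies of one sample. By Lemma 1, perturbing with draws from the true distribution would give each run a useful chance of success. The next three lemmas let us use an estimate of that distribution instead.

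Say that $Q$ *covers* $P$ if $P\le e^{B-2}Q$ as measures. A mixture of distributions that cover $P$ also covers $P$.

**Lemma 5.** *If $Q$ covers $P$ and $W=\log(dP/dQ)$, then*

$$\mathbb E_Pe^{W/B}\le1+\frac{2D(P\|Q)}B,\qquad \mathbb E_Pe^{-W/B}\le1-\frac{D(P\|Q)}{2B}.$$

The proof is in Supplement A.

**Lemma 6 (Simulation).** *If $Q$ covers $P$ and $0\le f\le1$, then for every $x$,*

$$\mathsf R^Q_\kappa f(x)\ge\big(\mathsf R^P_\kappa f(x)\big)^{B+1}e^{-2\kappa mD(P\|Q)}.$$

*Proof.* Resample from $Q$, and let $G$ be the product of $dP/dQ$ over the replaced coordinates. Then $\mathsf R^P_\kappa f(x)=\mathbb E[fG]$. By Lemma 5,

$$\mathbb EG^{1+1/B}=(1-\kappa+\kappa\,\mathbb E_Pe^{W/B})^m\le e^{2\kappa mD(P\|Q)/B}.$$

Hölder's inequality and $f^{B+1}\le f$ give $(\mathbb E[fG])^{B+1}\le\mathbb Ef\cdot(\mathbb EG^{1+1/B})^B$. Since $\mathbb Ef=\mathsf R^Q_\kappa f(x)$, the lemma follows. ∎

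**Lemma 7 (Aggregation).** *Let $Q_1,\dots,Q_K$ cover $P$, and suppose that $D(P\|Q_i)\le r$ for some $i$. From $s$ fresh samples of $P$, one can form a mixture $\bar Q$ of the $Q_i$ such that, for every $u>0$, with probability at least $1-2e^{-u}$,*

$$D(P\|\bar Q)\le4r+\frac{2\log K+4Bu}{s}.$$

*Proof.* Put the uniform prior on the list. Let $\hat Q_t$ be the posterior predictive distribution after $Z_1,\dots,Z_{t-1}$, and set $\bar Q=s^{-1}\sum_{t\le s}\hat Q_t$. Write

$$D_t=D(P\|\hat Q_t),\qquad W_t=\log\frac{dP}{d\hat Q_t}(Z_t),\qquad W_t^*=\log\frac{dP}{dQ_i}(Z_t).$$

The product of the predictive densities is the average of the $K$ likelihoods. Hence $\sum W_t\le\log K+\sum W^*_t$.

By Lemma 5, both $\exp(\sum_t(W_t^*-2r)/B)$ and $\exp(\sum_t(D_t/2-W_t)/B)$ are supermartingales started at one. So, outside an event of probability $2e^{-u}$,

$$\tfrac12\sum D_t\le\sum W_t+Bu\le\log K+2sr+2Bu.$$

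Convexity gives $D(P\|\bar Q)\le s^{-1}\sum D_t$. ∎

*Proof of Theorem 4.* If the first term attains the minimum in the definition of $B$, let $Q_a=P_a$ for each hypothesis $a$. Otherwise let $Q_a$ have density

$$(1-\Delta/2)\,p_a+\frac{\Delta}{2k}\max_\theta p_\theta.$$

In both cases every $Q_a$ covers every $P_\theta$, and $D(P_\theta\|Q_\theta)\le-\log(1-\Delta/2)\le\Delta$.

Let $A$ use $m$ samples and succeed with probability at least $\delta$. For $j\ge0$ define

$$r_j=8\cdot4^j\Delta,\qquad \ell_j=(j+5)\ell,\qquad \Lambda_j=\sqrt{mB\ell_jr_j}+B\ell_j,$$

$$\kappa_j=B\ell_j/\Lambda_j,\qquad K_j=\lceil e^{9\Lambda_j}\rceil,\qquad s_j=\lceil192\Lambda_j/r_j\rceil.$$

Then $\kappa_j\le1$, $\kappa_jmr_j\le\Lambda_j$ and $\log K_j\le10\Lambda_j$. Let $j^*$ be the least $j\ge0$ with $r_j\ge B$.

**The estimator.** Draw one sample $X$ of size $m$, and initialize $Q$ to any $Q_a$. For $j=j^*,\dots,0$:

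1. Make $K_j$ independent perturbations of $X$, replacing each coordinate with probability $\kappa_j$ by a draw from $Q$. Run $A$ on each, obtaining a list $\mathcal L_j$.
2. Draw $s_j$ fresh samples. If $j\ge1$, replace $Q$ by the mixture that Lemma 7 forms from $(Q_a)_{a\in\mathcal L_j}$. If $j=0$, return the member of $\mathcal L_0$ with the largest likelihood on the fresh samples.

**Error probability.** Fix the true $\theta$. Put $P=P_\theta$ and $f(x)=\mathbb P(A(x)=\theta)$. We maintain the invariant that $D(P\|Q)\le r_j$ at the start of stage $j$. It holds for $j=j^*$ because $Q$ covers $P$.

By Lemma 1, outside an event of probability $e^{-\ell_j}$ that depends only on $X$,

$$\mathsf R^P_{\kappa_j}f(X)\ge e^{-4\ell_j/\kappa_j}=e^{-4\Lambda_j/B}.$$

Lemma 6 holds pointwise, so it applies even though $Q$ depends on $X$. Using the invariant and $B+1\le3B/2$, we get

$$\mathsf R^Q_{\kappa_j}f(X)\ge e^{-6\Lambda_j-2\kappa_jmr_j}\ge e^{-8\Lambda_j}.$$

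Given $X$ and $Q$, the list therefore misses $\theta$ with probability at most $\exp(-e^{\Lambda_j})\le e^{-\ell_j}$.

Suppose $\theta\in\mathcal L_j$ and $j\ge1$. By Lemma 7, except with probability $2e^{-\ell_j}$, the new $Q$ satisfies

$$D(P\|Q)\le4\Delta+24\Lambda_j/s_j\le r_j/8+r_j/8=r_{j-1}.$$

This restores the invariant.

Suppose $\theta\in\mathcal L_0$. By Markov's inequality for the square root of the likelihood ratio, a given wrong candidate ties or beats $\theta$ with probability at most $(1-\Delta)^{s_0}\le e^{-24\Lambda_0}$. A union bound over the list gives error at most $e^{-14\Lambda_0}\le e^{-\ell_0}$.

The total error is thus at most $4\sum_je^{-\ell_j}\le4\delta^5/(1-\delta)<\delta$.

**Sample size.** For $j\le j^*$ we have $r_j\le4B$, so $\Lambda_j/r_j\ge1$ and

$$s_j\le193\frac{\Lambda_j}{r_j}\le193\,(j+5)\,2^{-j}\left(\sqrt{\frac{mB\ell}\Delta}+\frac{B\ell}\Delta\right).$$

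Summing over $j$ completes the proof. ∎

**Discussion:** In the examples of Theorem 3, $\sqrt{mB/\Delta}+B/\Delta\le9b\sqrt t$ at $\delta=\delta_0$. They therefore attain the window in Theorem 4 up to a constant. Fixing $t$ and letting $b\to\infty$ shows that $n_*\Delta\to\infty$ alone does not suffice when $B$ is unbounded. It also shows that no constant lower bound on $n_*\Delta/B$ suffices.

Suppose each sample is a covariate with a fixed law and a binary label with conditional probabilities in $[c,1-c]$. Then $B\le2+\log(1/c)$, and Corollary 4.1 is an exact criterion. This covers every finite concept class under constant random classification noise, and noisy group testing with i.i.d. tests. It also covers ranking from random pairs under any known comparison matrix with entries in that range. For noiseless binary labels, $\Delta$ is the smallest disagreement probability and $k\le2$, so $n_*\Delta/\log(2/\Delta)\to\infty$ suffices.

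## 5 Efficient Algorithm

In distribution-free learning, new examples cannot be simulated and likelihood ratios are unbounded. In exchange, the learner must work on every empirical distribution. This allows a reduction that only subsamples and repeats examples.

**Theorem 8.** *Let $\gamma,\delta\in(0,1/4]$ and $\varepsilon\in(0,1)$. For every PAC problem,*

$$n((1+\gamma)\varepsilon,\delta)\le(1+\gamma)\,n(\varepsilon,1-\delta)+C(\gamma,\delta)/\varepsilon,$$

$$n_{\rm ag}((1+\gamma)\varepsilon,\delta)\le(1+\gamma)\,n_{\rm ag}(\varepsilon,1-\delta)+C(\gamma,\delta,\varepsilon).$$

*The constants do not depend on the problem. The new learner calls the original one at most $C(\gamma,\delta)$ times, or $C(\gamma,\delta,\varepsilon)$ times in the agnostic case, and selects among its outputs.*

**Corollary 8.1.** *Consider realizable binary classification with classes of finite VC dimension $d\ge2$ and accuracies $\varepsilon\le1/10$. A sequence of such problems has a sharp threshold if and only if $d\to\infty$.*

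*Proof.* For $\varepsilon\le1/8$ and $\delta\le1/100$, it is known that $n(\varepsilon,\delta)\asymp(d+\log(1/\delta))/\varepsilon$ (Blumer et al., 1989; Ehrenfeucht et al., 1989; Hanneke, 2016). By monotonicity, only $\delta\le1/100$ matters in Definition 2.

If $d\to\infty$, apply Theorem 8 with $\gamma/2$. Its additive term is $o(n((1+\gamma)\varepsilon,\delta))$, so the threshold is sharp. If $d$ is bounded along a subsequence, then $n(\varepsilon,1-\delta)\le n(\varepsilon,1/100)=O(1/\varepsilon)$ uniformly in $\delta$. But $n((1+\gamma)\varepsilon,\delta)=\Omega(\log(1/\delta)/\varepsilon)$, so the definition fails for small $\delta$. ∎

The algorithm takes its parameters from the following lemma, proved in Supplement B.

**Lemma 9.** *For $0<p<q<1$ and $\delta\in(0,1)$, there are an integer $j_0$ and $c>0$ such that the following holds for all $N$. Let $S$ contain each element of $[N]$ independently with probability $q$. Let $T$ keep each element of $S$ independently with probability $p/q$. Suppose that $g:2^{[N]}\to[0,1]$ satisfies*

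$$\mathbb E[g(T)\mid T\cap J=\emptyset]\ge\delta\quad\text{whenever }|J|\le j_0.$$

*Then $\mathbb E[g(T)\mid S]\ge c$ with probability at least $1-\delta$.*

Let $A$ reach accuracy $\varepsilon$ with probability at least $\delta$ from $m$ examples. Put $\eta=\gamma/20$. Let $p=\eta$ in the realizable case and $p=\eta\varepsilon$ in the agnostic case. Set $q=(1+\eta)p$ and $N=\lceil(1+\eta)m/p\rceil$. Take $j_0$ and $c$ from Lemma 9 with parameters $p,q,\delta/4$.

1. Draw a number from ${\rm Bin}(N,q)$. Give up if it exceeds $(1+4\eta)m$. Otherwise request that many examples, forming $S$.
2. Repeat $K=\lceil c^{-1}\log(8/\delta)\rceil$ times. Form $T$ by keeping each member of $S$ with probability $p/q$. If $|T|\ge m$, make one *run* for each $j=0,\dots,j_0$: draw $m$ i.i.d. uniform values from $[N-j]$, map the distinct values into $T$ by a uniformly random injection, and give the resulting $m$ examples to $A$.
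3. Return the output with the smallest empirical loss on $v$ fresh examples.

Supplement C specifies $v$ and gives the analysis.

**Discussion:** The reduction preserves properness and, for fixed parameters, polynomial running time. It applies to multiclass classification and bounded regression without using any dimension of the class. Its constants are large, and we have not optimized them.

## 6 Future Work

Theorem 8 leaves the optimal width of the PAC transition open. It also loses a factor $1+\gamma$ in accuracy, and we do not know whether this can be avoided. The estimator of Theorem 4 may call $A$ superpolynomially often, so it remains open whether polynomial-time identification obeys the same criterion.

## 7 Conclusion

With bounded likelihood ratios, exact identification has a sharp threshold precisely when $n_*\Delta$ diverges. Realizable binary PAC learning has one precisely when the VC dimension diverges. In both settings, the existence of the threshold can be proved without knowing where it lies.

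# Supplementary Materials

## A Proof of Lemma 5

Let $\phi(w)=e^w-1-w$. Since $\mathbb E_Pe^{-W}\le1$, we have $\mathbb E_P\phi(-W)\le D(P\|Q)$. We claim that for $w\le B-2$,

$$\phi(w/B)\le\frac{\phi(-w)}B,\qquad\phi(-w/B)\le\frac{\phi(-w)}{2B}.$$

For $w\le0$, the power series gives $\phi(\pm w/B)\le\phi(|w|)/B^2$. This suffices because $B\ge2$.

For $0\le w\le B-2$, the inequality $e^{-w}\ge(2-w)/(2+w)$ gives $\phi(-w)\ge w^2/(2+w)\ge w^2/B$. Also $\phi(w/B)\le w^2/B^2$ and $\phi(-w/B)\le w^2/(2B^2)$, which proves the claim.

Now take expectations in $e^{\pm W/B}=1\pm W/B+\phi(\pm W/B)$. ∎

## B Proof of Lemma 9

Define

$$x_i=\frac{\mathbf 1_{i\in S}-q}{\sqrt{q(1-q)}},\qquad y_i=\frac{\mathbf 1_{i\in T}-p}{\sqrt{p(1-p)}},\qquad\rho=\sqrt{\frac{p(1-q)}{q(1-p)}}\in(0,1).$$

Then $\mathbb E[x_i\mid y_i]=\rho y_i$.

**Constants.** Let $a=\frac12(\delta^3/4)^{2/(1-\rho)}$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,a]$ and $0$ on $[2a,\infty)$. Choose $d$ with $2\rho^d\|\psi'\|_\infty\le\delta/8$, and take $\tau$ from Lemma 2 with $\zeta=\delta/8$. Put

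$$j_0=\left\lceil\frac1{(\rho^{-2}-1)\tau}\right\rceil,\qquad\omega=\min\{1-q,\,q-p\},\qquad c=\omega^{j_0}a\delta/2.$$

Let $f(S)$ be the indicator of the event $\mathbb E[g(T)\mid S]<c$. Suppose for contradiction that $\mathbb Ef>\delta$. By the definition of $f$,

$$\mathbb E[f(S)g(T)]<c.\tag{1}$$

**Removing influential coordinates.** Expand $f=\sum_I\hat f(I)\prod_{i\in I}x_i$. Define

$$\Psi(f)=\sum_I\rho^{2|I|}\hat f(I)^2,\qquad\Psi_i(f)=\sum_{I\ni i}\rho^{2|I|}\hat f(I)^2.$$

Every indicator satisfies $(\mathbb Ef)^2\le\Psi(f)\le\mathbb Ef\le1$. Fixing $x_i$ at a random value raises $\Psi$ by $(\rho^{-2}-1)\Psi_i(f)$ in expectation.

As long as some $\Psi_i$ exceeds $\tau$, fix that coordinate at a value that achieves at least this increase. The process stops after at most $j_0$ steps. It yields a set $J$ with $|J|\le j_0$, a value $S_0$ of $S\cap J$, and a restricted indicator $f_0$ of the remaining coordinates. This indicator satisfies $\mathbb Ef_0\ge\Psi(f_0)\ge\delta^2$ and $\Psi_i(f_0)\le\tau$ for all $i$.

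**Comparing two kinds of noise.** Let $F$ be the multilinear polynomial with $f_0=F(x)$. Then

$$F(\rho x)=\mathsf R_{1-\rho}f_0(x),\qquad F(\rho y)=\mathbb E[f_0\mid T\setminus J],$$

where the resampling uses the law of $x_i$. Lemma 1 gives $\mathbb E\psi(F(\rho x))\le\delta/4$.

Deleting the terms of degree above $d$ changes each of $F(\rho x)$ and $F(\rho y)$ by at most $\rho^d$ in $L^2$. The truncated polynomial satisfies the hypotheses of Lemma 2. Hence

$$\mathbb P(F(\rho y)\le a)\le\mathbb E\psi(F(\rho y))\le\delta/4+\delta/8+\delta/8=\delta/2.$$

**Conclusion.** The event $\{S\cap J=S_0,\ T\cap J=\emptyset\}$ has probability at least $\omega^{j_0}$, and it is independent of the coordinates outside $J$. Therefore

$$\mathbb E[f(S)g(T)]\ge\omega^{j_0}\,\mathbb E[F(\rho y)g(T)\mid T\cap J=\emptyset]\ge\omega^{j_0}a(\delta-\delta/2)=c.$$

This contradicts (1). ∎

## C Proof of Theorem 8

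By letting $A$ ignore surplus examples, we may increase $m$ to at least $C_0/\varepsilon$. Here $C_0$ is large in terms of $\gamma$ and $\delta$, and also of $\varepsilon$ in the agnostic case. The constants $p,q,j_0,c$ do not depend on $m$ or $C_0$. Note that $\varepsilon N\ge C_0$ and $\eta\le1/80$.

Fix $P$. Let $h^*\in\mathcal H$ have risk zero in the realizable case, and risk within $\eta\varepsilon$ of the infimum in the agnostic case. Put

$$\xi(a,z)=L(a,z)-L(h^*,z),\qquad\mathcal E(a)=\mathbb E_P\xi(a,Z).$$

Then $|\xi|\le1$, and $\xi\ge0$ almost surely in the realizable case. Call $a$ *good* if $\mathcal E(a)\le(1+9\eta)\varepsilon$.

For the analysis, draw a pool $U=(Z_1,\dots,Z_N)\sim P^{\otimes N}$. Independently draw $T\subseteq S\subseteq[N]$ as in Lemma 9. Apart from the possibility of giving up, the learner's sample has the law of $(Z_i)_{i\in S}$. Let $g_U(T)$ be the probability, given $U$ and $T$, that at least one run on $T$ returns a good predictor.

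**Step 1: the pool rarely misjudges an output.** Call a run with output $a$ *misleading* if $|T|\le2pN$, $a$ is not good, and

$$\sum_{i\notin T}\xi(a,Z_i)\le(1+3\eta)\varepsilon N.\tag{2}$$

Given $T$, $(Z_i)_{i\in T}$ and $a$, the examples outside $T$ are i.i.d. from $P$. If $|T|\le2pN$ and $a$ is not good, the sum in (2) has mean at least

$$(1-2\eta)(1+9\eta)\varepsilon N\ge(1+6\eta)\varepsilon N.$$

So a run is misleading with probability at most $\beta$. We may take $\beta=e^{-\eta^2\varepsilon N/2}$ in the realizable case, by the multiplicative Chernoff bound. We may take $\beta=e^{-\eta^2\varepsilon^2N/2}$ in the agnostic case, by Hoeffding's inequality.

By Markov's inequality, with probability at least $1-\delta/8$ the pool satisfies

$$\mathbb P(\text{some run on $T$ is misleading}\mid U)\le\frac{8(j_0+1)\beta}\delta\le(1-p)^{j_0}\frac\delta4.\tag{3}$$

The last inequality holds for large $C_0$. Fix such a pool. In the realizable case, we may also assume that $h^*$ has zero loss on all of it.

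**Step 2: $g_U$ satisfies the hypothesis of Lemma 9.** Let $|J|=j\le j_0$, and condition on $T\cap J=\emptyset$. Then $|T|\sim{\rm Bin}(N-j,p)$. For large $C_0$, Chebyshev's inequality gives $m\le|T|\le2pN$ with probability at least $1/2$.

Given any such size, $T$ is a uniform subset of $[N]\setminus J$. The injection in run $j$ is therefore a uniform injection into $[N]\setminus J$. It follows that this run gives $A$ exactly $m$ i.i.d. draws from the empirical distribution of $(Z_i)_{i\notin J}$.

The guarantee for $A$ applies to that distribution. So, with probability at least $\delta$, the output satisfies $\sum_{i\notin J}\xi(a,Z_i)\le\varepsilon N$. In that event,

$$\sum_{i\notin T}\xi(a,Z_i)\le\varepsilon N+j_0-\sum_{i\in T}\xi(a,Z_i).$$

For large $C_0$ we have $j_0\le\eta\varepsilon N$. The term $-\sum_{i\in T}\xi(a,Z_i)$ is at most $0$ in the realizable case, and at most $2pN=2\eta\varepsilon N$ in the agnostic case. Thus (2) holds, and the run either returns a good predictor or is misleading.

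Conditioning on $T\cap J=\emptyset$ increases the probability in (3) by a factor of at most $(1-p)^{-j_0}$. Hence

$$\mathbb E[g_U(T)\mid T\cap J=\emptyset]\ge\delta/2-\delta/4=\delta/4.$$

**Step 3: some output is good.** By Lemma 9, $\mathbb E[g_U(T)\mid S]\ge c$ except with probability $\delta/4$. Given such $U$ and $S$, the $K$ repetitions are independent. They all fail with probability at most $e^{-cK}\le\delta/8$.

Also $qN\le(1+\eta)^2m+1$. By Chebyshev's inequality, for large $C_0$ the learner gives up with probability at most $\delta/8$.

**Step 4: validation.** There are at most $K'=K(j_0+1)$ outputs. Take

$$v=\left\lceil\frac{3\log(8K'/\delta)}{\eta^2\varepsilon}\right\rceil$$

in the realizable case, and replace $\varepsilon$ by $\varepsilon^2$ in the agnostic case. Fix one good output. By the Chernoff and Hoeffding bounds respectively, the following both hold except with probability $\delta/8$:

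- The empirical mean of $\xi$ for the good output is below $(1+14\eta)\varepsilon$.
- The empirical mean of $\xi$ for every output with $\mathcal E(a)>(1+19\eta)\varepsilon$ is above $(1+14\eta)\varepsilon$.

Minimizing the empirical loss is the same as minimizing the empirical mean of $\xi$. The returned predictor therefore has excess risk at most $(1+20\eta)\varepsilon=(1+\gamma)\varepsilon$.

The failure probabilities sum to at most $3\delta/4$, and the learner uses at most $(1+4\eta)m+v$ examples. Taking $m$ to be the larger of the original sample size and $\lceil C_0/\varepsilon\rceil$ gives both inequalities. ∎
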